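\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\eref}[1]{Eq.~\textup{(\ref{#1})}}

\title{A short proof of the nearly tight universal bounds\\
for the binomial tail probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Li, and Hayashi found explicit upper and lower bounds for the binomial
distribution function at any positive integer not exceeding the mean. The bounds
differ by a factor of less than $89/44$, and the underlying bounds for the ratio
of the tail to its last term differ by a factor of less than $2$. We give a short
elementary proof of both results, with the same range, constants, and strict
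inequalities. The ratio is handled by one recurrence and one quadratic polynomial,
and the only external input is Stirling's formula. As a supplement, we prove the
monotonicity properties that the same authors conjectured for the error of their
lower bound for the ratio.
\end{abstract}

\tableofcontents

\section{Introduction}

Many problems in statistics and information theory call for the size of a binomial
tail, and not only for its exponential order. Consider $n$ independent trials with
success probability $0<p<1$, put $q=1-p$, and write
\begin{equation}
b_{n,k}(p):=\binom nk p^kq^{n-k},\qquad B_{n,k}(p):=\sum_{j=0}^k b_{n,j}(p).
\end{equation}
In the lower tail $k\le pn$, the Chernoff bound \cite{Chernoff} reads
\begin{equation}
B_{n,k}(p)\le \rme^{-nD(\frac kn\|p)},\qquad
D(f\|p):=f\ln\frac fp+(1-f)\ln\frac{1-f}{q},
\end{equation}
and it can be too large by an arbitrary factor.

Several refinements are known. Comparison with a geometric series
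\cite{Bahadur,Feller,Ferrante} is accurate far from the mean, but loses an
unbounded factor near it. The bounds of McKay \cite{McKay} and of Zubkov and Serov
\cite{ZS} cover the central region as well, by means of the Gaussian integral. Zhu,
Li, and Hayashi \cite{ZLH} obtained elementary bounds that are within a factor of
$89/44$ of each other for all $1\le k\le pn$. Their central result is the chain
\begin{equation}\label{eq:chain}
L\le \frac{B_{n,k}(p)}{b_{n,k}(p)}\le U<2L\qquad (k\le pn),
\end{equation}
where $L$ and $U$ are explicit functions recalled below. The lower bound is a
discrete counterpart of Birnbaum's inequality for the Mills ratio \cite{Birnbaum}.

The proof in Ref.~\cite{ZLH}, which is the only one we know of, is laborious at
three points. In this paper we replace each of them with a few lines.
\begin{description}
\item[(S1)] The lower bound in \eref{eq:chain} is deduced there from a study of the
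partial mean of the distribution and a comparison between $n$ and $n+1$ trials
(Lemma~3.1, Sec.~3.2, and Lemma~4.1). Here $n$ stays fixed, and the bound follows by
induction on $k$, with one multiplication and one substitution in each step.

\item[(S2)] The inequality $U<2L$ is proved there with two threshold functions, a
case distinction, and the sign analysis of an expression with radicals
(Appendix~B.1). Here we evaluate the function whose minimum defines $U$ at the single
point $\lceil L-1\rceil$.

\item[(S3)] The passage from the ratio to the tail rests there on completely
monotonic functions built from the gamma function (Sec.~5.5 and Appendix~D). Here we
need only the first differences of the remainder in Stirling's formula.
\end{description}
The auxiliary results of Ref.~\cite{ZLH} contain further information, for instance
on noninteger arguments, which we do not try to recover. None of them is used in our
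proof of the main theorems.

Some ingredients are borrowed. The recurrence for the ratio and its monotonicity are
standard, notably in Stein's method; see Sec.~2 of Ref.~\cite{Eichelsbacher}.
Combining a recurrence with monotonicity to obtain a square-root bound is a familiar
idea for ratios of Bessel functions \cite{Amos}. The quadratic equation for $L$
appears in Ref.~\cite{ZLH}, and our proof of the middle inequality in \eref{eq:chain}
is the argument of that paper, expressed through the recurrence. The estimate of the
first differences in (S3) is due to Robbins \cite{Robbins}.

Section~\ref{sec:summary} states the two main theorems, and Sec.~\ref{sec:prelim}
introduces the recurrence and the quadratic polynomial. The theorems are proved in
Secs.~\ref{sec:ratio} and \ref{sec:tail}. Section~\ref{sec:conj} and the appendix
form a supplement on the conjecture of Ref.~\cite{ZLH}, on which the main proof does
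not depend. Section~\ref{sec:conclusion} contains closing remarks.

\section{Summary of results}\label{sec:summary}

Throughout, $n\ge1$ and $0\le k\le n$ are integers, $0<p<1$, and
\begin{equation}
q=1-p,\qquad f=k/n,\qquad d=pn-k.
\end{equation}
Arguments that are held fixed will often be omitted.

\subsection{Bounds for the ratio $B_{n,k}(p)/b_{n,k}(p)$}

Following Ref.~\cite{ZLH}, define
\begin{equation}\label{eq:L}
L=L(n,k,p):=\frac{1-d+\sqrt{(d+1)^2+4qk}}{2}
\end{equation}
and, when $k\le pn$,
\begin{equation}\label{eq:V}
V(a):=a+\frac{p(n-k+a+1)}{d+p+a}=a+1+\frac{q(k-a)}{d+p+a},\qquad
U:=\min_{a\in\{0,1,2,\ldots\}}V(a).
\end{equation}
The first result, proved in Sec.~\ref{sec:ratio}, is Theorem~2.1 of Ref.~\cite{ZLH}.

\begin{theorem}[Zhu, Li, and Hayashi]\label{thm:ratio}
Suppose $0\le k\le pn$. Then
\begin{equation}\label{eq:ratio1}
1\le L\le\frac{B_{n,k}(p)}{b_{n,k}(p)}\le U<2L,
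\end{equation}
and equality can occur only for $k=0$. For $0<k<pn$ we also have
\begin{equation}\label{eq:ratio2}
U\le V(0)<\frac{(1-f)p}{p-f}=\frac1{1-r},\qquad r:=\frac{fq}{(1-f)p}.
\end{equation}
\end{theorem}

\subsection{Bounds for the tail probability $B_{n,k}(p)$}

For $1\le k\le pn$, define
\begin{align}
A&:=\sqrt{\frac{n}{2\pi k(n-k)}}\;\rme^{-nD(f\|p)},\label{eq:A}\\
B^{\downarrow}_{n,k}(p)&:=AL\,\rme^{\frac1{12n}-\frac1{12k}-\frac1{12(n-k)}},\qquad
B^{\uparrow}_{n,k}(p):=AU\,\rme^{\frac1{12n+1}-\frac1{12k+1}-\frac1{12(n-k)+1}}.
\end{align}
The second result, proved in Sec.~\ref{sec:tail}, is Theorem~2.2 of Ref.~\cite{ZLH}.

\begin{theorem}[Zhu, Li, and Hayashi]\label{thm:tail}
Suppose $1\le k\le pn$. Then
\begin{gather}
\frac{\sqrt n\,L}{\sqrt{8k(n-k)}}\,\rme^{-nD(f\|p)}<B_{n,k}(p)
<\frac{\sqrt n\,U}{\sqrt{2\pi k(n-k)}}\,\rme^{-nD(f\|p)},\label{eq:tail1}\\
B^{\downarrow}_{n,k}(p)<B_{n,k}(p)<B^{\uparrow}_{n,k}(p)
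<\frac{89}{44}B^{\downarrow}_{n,k}(p).\label{eq:tail2}
\end{gather}
For $k<pn$ we also have
\begin{equation}\label{eq:tail3}
B^{\uparrow}_{n,k}(p)<\sqrt{\frac{1-f}{2\pi nf}}\,\frac{p}{p-f}\,\rme^{-nD(f\|p)}.
\end{equation}
\end{theorem}

In Theorem~2.2 of Ref.~\cite{ZLH} the last bound is printed without the factor
$1/\sqrt n$. We have stated the stronger form, which is found in Theorem~5.6 of that
paper. Bounds for the upper tail follow on replacing $(k,p)$ by $(n-k,q)$.

\section{Preliminary results}\label{sec:prelim}

\subsection{A recurrence for the ratio}

Fix $n$ and $p$, and put
\begin{equation}\label{eq:Rr}
R_k:=\frac{B_{n,k}}{b_{n,k}},\qquad r_k:=\frac{qk}{p(n-k+1)}.
\end{equation}
Since $B_{n,k}=b_{n,k}+B_{n,k-1}$ and $b_{n,k-1}=r_kb_{n,k}$, we have
\begin{equation}\label{eq:rec}
R_0=1,\qquad R_k=1+r_kR_{k-1}\quad(1\le k\le n).
\end{equation}
The coefficients satisfy $0=r_0<r_1<\dots<r_n$, so induction gives
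\begin{equation}\label{eq:mono}
1=R_0<R_1<\dots<R_n.
\end{equation}

\subsection{A quadratic polynomial for the lower bound}

By \eref{eq:L}, $L$ is the larger root of a polynomial that can be written in two
ways:
\begin{align}
Q_k(x)&:=(x-1)(x+pn-k)-qk\label{eq:Q1}\\
&\phantom{:}=x(x+pn-k-1)-p(n-k).\label{eq:Q2}
\end{align}
The smaller root is nonpositive because $Q_k(0)\le0$. Therefore
\begin{equation}\label{eq:sign}
Q_k(x)\text{ has the same sign as }x-L\text{ for every }x>0.
\end{equation}

\section{Nearly tight bounds for the ratio $B_{n,k}(p)/b_{n,k}(p)$}\label{sec:ratio}

\subsection{Upper and lower bounds}

We separate the two halves of \eref{eq:ratio1}, because the first does not require
$k\le pn$.

\begin{lemma}\label{lem:lower}
Suppose $0\le k\le n$. Then $1\le L\le R_k$, with strict inequalities for $k\ge1$.
\end{lemma}

\begin{lemma}\label{lem:upper}
Suppose $0\le k\le pn$. Then $R_k\le U<2L$, with strict inequalities for $k\ge1$.
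\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The two lemmas give \eref{eq:ratio1} and the claim about equality. If $0<k<pn$, then
$r_k<qk/[p(n-k)]=r<1$, so $U\le V(0)=1/(1-r_k)<1/(1-r)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:lower} and \ref{lem:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We have $Q_k(1)=-qk$ and $Q_0(R_0)=0$. By \eref{eq:sign}, it suffices to show that
$Q_{k-1}(R_{k-1})\ge0$ implies $Q_k(R_k)>0$. In the form \eqref{eq:Q2}, the
hypothesis reads
\begin{equation}
R_{k-1}(R_{k-1}+pn-k)\ge p(n-k+1).
\end{equation}
Multiplying by $r_k$ and using \eref{eq:rec}, we obtain
\begin{equation}
(R_k-1)(R_{k-1}+pn-k)\ge qk.
\end{equation}
By \eref{eq:mono}, the left side strictly increases when $R_{k-1}$ is replaced by
$R_k$. This gives $Q_k(R_k)>0$ in the form \eqref{eq:Q1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
For $1\le j\le pn$ we have $r_j<1$, so Eqs.~\eqref{eq:rec} and \eqref{eq:mono} give
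both $R_j<1+R_{j-1}$ and $R_j<1+r_jR_j$. Hence, for every integer $0\le a\le k$,
\begin{equation}
R_k\le a+R_{k-a}\le a+\frac1{1-r_{k-a}}=V(a).
\end{equation}
The first inequality is strict if $a>0$, and the second is strict if $a<k$. Integers
$a>k$ do not affect the minimum, since for them $V(a)>a\ge k+1=V(k)$. Thus
$R_k\le U$, strictly so for $k\ge1$.

Next, let $\ell:=L-1\ge0$. By \eref{eq:Q1} we have $qk=\ell(\ell+1+d)$. Subtracting
$q\ell$ from both sides yields
\begin{equation}\label{eq:fixed}
q(k-\ell)=\ell(d+p+\ell).
\end{equation}
For $a=\lceil\ell\rceil$ it follows that $q(k-a)\le\ell(d+p+a)$, and \eref{eq:V} gives
\begin{equation*}
U\le V(a)\le a+1+\ell<2\ell+2=2L.\qedhere
\end{equation*}
\end{proof}

\section{Nearly tight bounds for the tail probability}\label{sec:tail}

In this section $1\le k\le pn$, so that $k$ and $n-k$ are positive integers.

\subsection{Estimates for the probability $b_{n,k}(p)$}

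Define three sequences indexed by $j\ge1$ through
\begin{equation}\label{eq:s}
j!=\sqrt{2\pi j}\,(j/\rme)^j\,\rme^{s_j},\qquad
s^-_j:=\frac1{12j+1},\qquad s^+_j:=\frac1{12j}.
\end{equation}
Stirling's formula states that $s_j\to0$. For any sequence $u$, write
$\Delta(u):=u_k+u_{n-k}-u_n$, which is linear in $u$. Inserting \eref{eq:s} into the
binomial coefficient gives the identity
\begin{equation}\label{eq:b}
b_{n,k}=A\,\rme^{-\Delta(s)}.
\end{equation}

\begin{lemma}\label{lem:stirling}
Suppose $1\le k\le n-1$. Then
\begin{equation}\label{eq:Delta}
0<\Delta(s^-)<\Delta(s)<\Delta(s^+),\qquad
\rme^{\Delta(s)}\le\frac2{\sqrt\pi},\qquad
\Delta(s^+-s^-)\le\frac{29}{2600}.
\end{equation}
\end{lemma}

The middle assertion is the classical bound in Chapter~10, Lemma~7 of Ref.~\cite{MS}.

\begin{proof}
As in Ref.~\cite{Robbins}, the series for $\ln\frac{1+t}{1-t}$ at $t=1/(2j+1)$ gives
\begin{equation}\label{eq:series}
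s_j-s_{j+1}=\Bigl(j+\frac12\Bigr)\ln\frac{j+1}{j}-1
=\sum_{i\ge1}\frac1{(2i+1)(2j+1)^{2i}}.
\end{equation}
We bound the sum below by its first term, and above by replacing each $2i+1$ with $3$:
\begin{equation}
s^-_j-s^-_{j+1}=\frac{12}{(12j+1)(12j+13)}<\frac1{3(2j+1)^2}
<s_j-s_{j+1}<\frac1{12j(j+1)}=s^+_j-s^+_{j+1}.
\end{equation}
Here the first inequality reduces to $24j>23$. So each of $s^-$, $s-s^-$, and $s^+-s$
decreases strictly to $0$. Any such sequence $u$ has $\Delta(u)>u_k>0$, which proves
the first assertion.

If $u$ is convex, that is, if $u_j-u_{j+1}$ is nonincreasing, then $u_i+u_j-u_{i+j}$
is nonincreasing in $i$ and in $j$, and so $\Delta(u)\le2u_1-u_2$. The sequence $s$ is
convex by \eref{eq:series}. The sequence $s^+_j-s^-_j=\frac1{12j}\cdot\frac1{12j+1}$
is convex because both factors are positive, decreasing, and convex. The respective
values of $2u_1-u_2$ are $\ln(2/\sqrt\pi)$ and
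$\frac2{156}-\frac1{600}=\frac{29}{2600}$.
\end{proof}

\subsection{Estimates for the lower tail probability $B_{n,k}(p)$}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By \eref{eq:b} and the definitions,
\begin{equation}
B^{\downarrow}_{n,k}=AL\,\rme^{-\Delta(s^+)},\qquad
B_{n,k}=AR_k\,\rme^{-\Delta(s)},\qquad
B^{\uparrow}_{n,k}=AU\,\rme^{-\Delta(s^-)}.
\end{equation}
Since $L<R_k<U<2L$, Lemma~\ref{lem:stirling} yields
\begin{gather}
\max\Bigl\{\frac{\sqrt\pi}{2}AL,\;B^{\downarrow}_{n,k}\Bigr\}
<B_{n,k}<B^{\uparrow}_{n,k}<AU,\\
\frac{B^{\uparrow}_{n,k}}{B^{\downarrow}_{n,k}}=\frac UL\,\rme^{\Delta(s^+-s^-)}
<2\rme^{29/2600}<2\rme^{1/89}<\frac{2}{1-1/89}=\frac{89}{44}.\label{eq:quot}
\end{gather}
These are Eqs.~\eqref{eq:tail1} and \eqref{eq:tail2}. Combining
$B^{\uparrow}_{n,k}<AU$ with \eref{eq:ratio2} gives \eref{eq:tail3}.
\end{proof}

The asymptotic tightness shown in Ref.~\cite{ZLH} can also be read off from $Q_k$.
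For $0<k<pn$, \eref{eq:ratio2} and the two forms of $Q_k(L)=0$ give
\begin{equation}
\frac UL<\frac{p(n-k)}{dL}=1+\frac{L-1}{d}<1+\frac{qk}{d^2},
\end{equation}
an estimate of the type found by Bahadur \cite{Bahadur}. By the equality in
\eref{eq:quot}, $B^{\uparrow}_{n,k}/B^{\downarrow}_{n,k}\to1$ whenever $p$ is fixed,
$k\to\infty$, and $d/\sqrt n\to\infty$. This covers large deviations with fixed
$0<f<p$ as well as moderate deviations.

\section{The conjecture on the lower bound}\label{sec:conj}

Conjecture~1 of Ref.~\cite{ZLH} concerns the quotient
\begin{equation}
h(n,k,p):=\frac{B_{n,k}(p)}{b_{n,k}(p)L(n,k,p)},
\end{equation}
which equals $1$ for $k=0$. It asserts three monotonicity properties and two numerical
bounds. The monotonicity properties are proved in Appendix~\ref{app:mono}, again with
the help of the two forms of $Q_k$.

\begin{theorem}\label{thm:mono}
Suppose $0\le k\le n$ and $0<p<1$. Then $h(n,k,p)$ increases strictly with $k$. For
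$k\ge1$ it decreases strictly with $n$ and with $p$.
\end{theorem}

Zhu, Li, and Hayashi observed that monotonicity in $p$ would reduce the numerical
bounds to two boundary cases, which they settled. Their Lemmas~6.2 and 6.3 state that
\begin{equation}\label{eq:boundary}
h(n,j-1,j/n)<\sqrt{\frac\pi2},\qquad h(n,j,j/n)<\frac{180451625}{143327232}
\end{equation}
for all integers $1\le j\le n-1$. We do not reprove \eref{eq:boundary}, and we use it
only in the next corollary, which is the remaining part of the conjecture.

\begin{corollary}
Given \eref{eq:boundary}, we have $h(n,k,p)<180451625/143327232$ for $k\le pn$, and
$h(n,k,p)<\sqrt{\pi/2}$ for $k\le pn-1$.
\end{corollary}

\begin{proof}
The case $k=0$ is trivial. Otherwise, lower $p$ to $k/n$ or to $(k+1)/n$,
respectively. By Theorem~\ref{thm:mono} this does not decrease $h$, and
\eref{eq:boundary} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

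The bounds of Zhu, Li, and Hayashi for the ratio $B_{n,k}(p)/b_{n,k}(p)$ rest on two
algebraic facts. The recurrence for the ratio carries one form of the quadratic
polynomial into the other, which gives the lower bound. The same polynomial gives the
identity $V(L-1)=2L-1$, which is \eref{eq:fixed} and explains the factor $2$. The
extra factor $89/88$ for the tail comes from the Stirling remainders at $k=n-k=1$.
The probabilities of the Poisson and negative binomial distributions obey similar
recurrences, so it would be natural to try the same argument for them.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

We express the relative error
$\varepsilon:=1-1/h=(B_{n,k}-b_{n,k}L)/B_{n,k}$ as a weighted average of a monotone
function, once for each variable. This is the principle behind l'H\^opital's monotone
rule, which was applied to other bounds for distribution functions in
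Refs.~\cite{Pinelis,Segura}.

Put $\ell=L-1$ and $M=\ell+d$, so that $Q_k(x)=(x-L)(x+M)$. Evaluation at $x=0,1,p$
gives
\begin{equation}\label{eq:ids}
LM=p(n-k),\qquad \ell(M+1)=qk,\qquad (\ell+q)(M+p)=pq(n+1).
\end{equation}
As in Appendix~B.2 of Ref.~\cite{ZLH}, we solve the second identity for $k$ and, when
$k\ge1$, for $n$:
\begin{equation}
k=\ell+\frac{p(n+1)\ell}{\ell+q},\qquad
n=\frac1p\Bigl(k-1-\ell+\frac{qk}{\ell}\Bigr).
\end{equation}
The first expression is strictly increasing and concave in $\ell\ge0$, and strictly
increasing in $p$ for $\ell>0$. The second is strictly decreasing and convex in
$\ell>0$. Hence $\ell$ is strictly increasing and convex in $k$. For $k\ge1$, it is
strictly decreasing and convex in $n$, and strictly decreasing in $p$. Consequently
$M=p(n-k)/L$ is nonincreasing in $k$ and nondecreasing in $n$ and $p$.

\medskip\noindent
\textbf{Step 1:} Monotonicity in $k$. In this step, subscripts on $L,\ell,M$ give the
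value of $k$. For $1\le j\le n$ we have $M_j+1=M_{j-1}+\ell_j-\ell_{j-1}$, so
\eref{eq:ids} yields
\begin{equation}
r_jL_{j-1}=\frac{qj}{M_{j-1}}=\frac{\ell_j(M_j+1)}{M_{j-1}}=\ell_j+\alpha_j,\qquad
\alpha_j:=\frac{\ell_j(\ell_j-\ell_{j-1})}{M_{j-1}}.
\end{equation}
Thus $b_{n,j}L_j-b_{n,j-1}L_{j-1}=(1-\alpha_j)b_{n,j}$. Summing over $j$, with $L_0=1$
and $\alpha_0:=0$, we get
\begin{equation}
\varepsilon=\frac{\sum_{j=0}^k\alpha_jb_{n,j}}{\sum_{j=0}^kb_{n,j}}.
\end{equation}
By the properties of $\ell$ and $M$ above, $\alpha_j$ increases strictly with $j$. So
$\varepsilon$ increases strictly with $k$.

\medskip\noindent
\textbf{Step 2:} Monotonicity in $n$, for $k\ge1$. Now subscripts on $L,\ell,M$ give
the value of $n$. For $m\ge k$ we have $b_{m+1,k}/b_{m,k}=q(m+1)/(m+1-k)$ and
$M_m+p=M_{m+1}+\ell_m-\ell_{m+1}$, so \eref{eq:ids} yields
\begin{equation}
\frac{b_{m+1,k}}{b_{m,k}}L_{m+1}=\frac{pq(m+1)}{M_{m+1}}=\ell_m+q+p\beta_m,\qquad
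\beta_m:=\frac{(\ell_m+q)(\ell_m-\ell_{m+1})}{pM_{m+1}}.
\end{equation}
Thus $b_{m,k}L_m-b_{m+1,k}L_{m+1}=(1-\beta_m)pb_{m,k}$. Conditioning on the last trial
gives $B_{m,k}-B_{m+1,k}=pb_{m,k}$. Since $0<b_{m,k}L_m\le B_{m,k}\to0$ as
$m\to\infty$, summing both identities gives
\begin{equation}
\varepsilon=\frac{\sum_{m\ge n}\beta_mb_{m,k}}{\sum_{m\ge n}b_{m,k}}.
\end{equation}
By the properties of $\ell$ and $M$ above, $\beta_m$ decreases strictly with $m$. So
$\varepsilon$ decreases strictly with $n$.

\medskip\noindent
\textbf{Step 3:} Monotonicity in $p$, for $k\ge1$. If $k=n$, then $1/h=p^n(1+qn)$,
whose derivative is $n(n+1)qp^{n-1}>0$. Suppose $k<n$, write $b=b_{n,k}$ and
$B=B_{n,k}$, and let primes denote derivatives in $p$. Termwise differentiation gives
\begin{equation}
b'=-\frac{d}{pq}\,b,\qquad B'=-\frac{n-k}{q}\,b=-\frac{LM}{pq}\,b.
\end{equation}
Differentiating $LM=p(n-k)$, with $M'=L'+n$, gives
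$p(L+M)L'=L(M-pn)=-L(k-\ell)$. Also $q(k-\ell)=\ell(M+p)$ by \eref{eq:ids}, and
$d=M-\ell$. Therefore
\begin{equation}
\frac{(bL)'}{B'}=\frac1M\biggl(d+\frac{\ell(M+p)}{L+M}\biggr)=1-\gamma(p),\qquad
\gamma(p):=\frac{\ell+q}{M}\cdot\frac{\ell}{\ell+1+M}.
\end{equation}
Since $0<bL\le B\to0$ as $p\to1$, integration with the positive weight $w=-B'$ gives
\begin{equation}
\varepsilon=\frac{\int_p^1\gamma(t)w(t)\,\mathrm dt}{\int_p^1w(t)\,\mathrm dt}.
\end{equation}
Both factors of $\gamma$ are positive and decrease strictly with $p$, so $\varepsilon$
decreases strictly with $p$. \qed

\end{document}
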